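# On the Cost of Not Knowing the Right Preconditioner in the Quasi-Newton Inverse Least Squares Method and GMRes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a nonsingular linear system $Ap=b$ for which products with $A$ are available, but products with $A^T$ are not. We are given $N$ candidate preconditioners. For an unidentified candidate $M$, the matrix $I-MA$ has norm at most $\rho<1$, apart from a term of rank at most $m$. We construct a randomized inverse least squares method that, given $\rho$, $m$ and a bound on the condition number, converges at a rate per product arbitrarily close to $\rho$. For fixed rates, its setup takes $O(L\sqrt{\log N}+mL^2)$ products, where $L$ is logarithmic in the dimension, the condition number and the inverse failure probability. This is optimal up to the factors $L$. For $m=0$ and fixed $\rho\le 1/6$, the worst-case number of products needed for relative error $\varepsilon$ is $\Theta(\sqrt{\log N}+\log(1/\varepsilon))$. In contrast, deterministic methods can require $\Omega(\log N/\log\log N)$ products, and finding a matrix $M$ with $\|I-MA\|\le 1/2$ can require $\Omega(\log N)$. Arithmetic is exact, and only products with $A$ are counted.

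**Key words.** quasi-Newton method, least squares, generalized minimal residual method, preconditioning, transpose-free method, randomized algorithm

**AMS subject classifications.** 65F10, 65F08, 90C53, 68Q17

## 1. Introduction

We want to find the solution $p^*$ of

$$K(p)=Ap-b=0, \tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is nonsingular. A black box returns $Ax$ for any $x$, and $A^Tx$ cannot be formed. We take $b$ as known; if only $K$ can be evaluated, this costs one extra call. The cost of a method is its number of products with $A$. Arithmetic is exact, and *accuracy $\varepsilon$* means $\|p-p^*\|\le\varepsilon\|p^*\|$.

An approximation $M$ of the inverse Jacobian defines the quasi-Newton iteration

$$p_{s+1}=p_s-Mr_s,\qquad e_{s+1}=(I-MA)e_s, \tag{1.2}$$

with $r_s=K(p_s)$ and $e_s=p_s-p^*$. The quasi-Newton inverse least squares method (QN-ILS) [2] builds $M$ from secant equations. Haelterman, Degroote, Van Heule and Vierendeels [9] showed how it relates to GMRes [15] on (1.1); see also [17]. They note that $s$ secant pairs impose only $sn$ conditions on the $n^2$ entries of $M$. Having no prior knowledge, they take $M=-I$ in all unexplored directions.

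Without prior knowledge little can be gained in the worst case: Dereziński, Epperly and Meyer [3] proved that every transpose-free method needs at least $n/2$ products for accuracy $1/2$, even on orthogonal matrices. In applications one often knows something. A simplified model may give a good preconditioner for some value of its parameters, although that value is unknown and the model is never exact. We ask how many products it costs not to know that value.

Let $\mathcal M$ be a known family of $N$ matrices, and suppose that

$$\sigma_{m+1}(I-M_*A)\le\rho<1\quad\text{for some } M_*\in\mathcal M, \tag{1.3}$$

where $\sigma_j$ is the $j$th largest singular value. For $m=0$ this says that (1.2) with $M_*$ is a contraction. Taking $m>0$ allows a few unstable modes. No symmetry is assumed, and the members of $\mathcal M$ need not be related in any way. The numbers $\rho$ and $m$ are given. We prove the following.

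1. Let $\kappa$ be a known bound on the condition number of $A$, and let $L=\log(4n\kappa/\delta)$. For fixed $\rho<1$ and $0<\eta\le1/2$, an inverse least squares method reaches accuracy $\varepsilon$, with probability at least $1-\delta$, within
$$\frac{\log(1/\varepsilon)}{(1-\eta)\log(1/\rho)}+O\big(L\sqrt{\log N}+mL^2\big)$$
products (Theorem 3.1). Suppose instead that $\mathcal M$ is a linear space of dimension $d$, that $m=0$, and that $A$ is scaled so that $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. Then the second term is $O(\sqrt d\,L^{3/2})$, and each selection from $\mathcal M$ is one linear least squares problem (Corollary 3.3).
2. For $m=0$ and fixed $\rho\le1/6$, the worst-case cost is $\Theta(\sqrt{\log N}+\log(1/\varepsilon))$, with no dependence on $n$ or $\kappa$ (Theorem 4.1 and Corollary 5.3).
3. The square root is lost if the method must be deterministic (Theorem 5.4), or if it must return a matrix $M$ with $\|I-MA\|\le1/2$ (Theorem 5.5).

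The closest earlier work is that of Amsel et al. [1]. They approximate $A$ in the Frobenius norm from a family of $N$ matrices, using about $\sqrt{\log N}$ products with $A$ *and* $A^T$. They also show that this task needs $\Omega(\log N)$ products without $A^T$. Our results show that solving the system under (1.3) escapes this barrier, for every $\rho<1$. Other results on transpose-free computation can be found in [6, 10].

DiPaolo and Gu [5] select the candidate that nearly minimizes $\|I-MA\|_F$ with $O(\log N)$ products, but that candidate need not give a convergent iteration. Multipreconditioned GMRes [8] spends at least one product per preconditioner per step. In convex optimization, preconditioners have been learned by cutting planes [13] and by online learning [7]. For symmetric positive definite systems with a positive semidefinite dictionary, much faster methods exist [12]. These three approaches rely on a symmetry that is absent here.

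Section 2 collects the tools. Section 3 treats every $\rho<1$, and section 4 removes the logarithmic factors for $m=0$ and $\rho\le1/6$. Section 5 gives the examples that prove the lower bounds.

## 2. Introductory definitions and theorems

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\operatorname{cond}(A)=\|A\|\|A^{-1}\|$. Logarithms are natural, $\rho,\delta,\varepsilon\in(0,1)$, and $\lambda=\log(1/\rho)$. A *Gaussian matrix* has independent standard normal entries. Singular values with an index beyond the size of the matrix are zero.

For a $j\times k$ matrix $C$, let $\operatorname{vol}(C)$ be the product of its $\min\{j,k\}$ singular values. We also use

$$\|Z\|_{(j)}=\Big(\sum_{i>j}\sigma_i(Z)^2\Big)^{1/2}=\min_{\operatorname{rank}R\le j}\|Z-R\|_F .$$

**Definition 2.1.** *A matrix $M$ is a $(\rho,m)$-preconditioner for $A$ if $\sigma_{m+1}(I-MA)\le\rho$.*

This covers the usual field-of-values hypothesis for GMRes. Indeed, if $\langle MAx,x\rangle\ge\mu\|x\|^2$ for all $x$ and $\|MA\|\le\gamma$, with $0<\mu<\gamma$, then $\mu\gamma^{-2}M$ is a $(\sqrt{1-\mu^2/\gamma^2},0)$-preconditioner.

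**Lemma 2.2.** *If $\sigma_{m+1}(E)\le\rho$, then $\|EZ\|_{(j+m)}\le\rho\|Z\|_{(j)}$ for all $Z$ and $j$.*

*Proof.* Write $E=C+R$ with $\|C\|\le\rho$ and $\operatorname{rank}R\le m$. Write $Z=Z'+R'$ with $\|Z'\|_F=\|Z\|_{(j)}$ and $\operatorname{rank}R'\le j$. Then $EZ=CZ'+(CR'+RZ)$, and the term in parentheses has rank at most $j+m$. ∎

The exponent $\ell^2$ in the next lemma is the source of the square root. The lemma is a crude form of an estimate of Szarek [16], and we include a short proof.

**Lemma 2.3.** *Let $k=q+\ell$ with $q\ge0$ and $\ell\ge1$. Let $G\in\mathbb R^{n\times n}$ be fixed with $\sigma_k(G)>0$, and let $X\in\mathbb R^{n\times k}$ be Gaussian. Then for $u>0$,*

$$\Pr\{\sigma_{q+1}(GX)\le u\,\sigma_k(G)\}\le(k^{3/2}u)^{\ell^2}.$$

*Proof.* Let the columns of $U$ be the first $k$ right singular vectors of $G$. Then $S=U^TX$ is a $k\times k$ Gaussian matrix, and $\sigma_{q+1}(GX)\ge\sigma_k(G)\,\sigma_{q+1}(S)$.

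Suppose that $\sigma_{q+1}(S)\le u$. Then $\|Sv\|\le u\|v\|$ on a subspace of dimension $\ell$. In a $k\times\ell$ basis matrix of this subspace, choose a set $J$ of $\ell$ rows whose determinant has maximal modulus. Change the basis so that these rows form the identity. By Cramer's rule all other entries have modulus at most one, so each basis vector has norm at most $\sqrt k$. Hence every column of $S$ with index in $J$ lies within $u\sqrt k$ of the span of the $q$ columns outside $J$.

Now fix $J$ and condition on the columns outside $J$. Their orthogonal complement almost surely has dimension $\ell$. In an orthonormal basis of this complement, the projections of the columns in $J$ have $\ell^2$ independent standard normal coordinates. Each has modulus at most $u\sqrt k$ with probability at most $u\sqrt k$. Summing over the at most $k^\ell\le k^{\ell^2}$ sets $J$ gives the bound. ∎

The following is the range-finder bound of Halko, Martinsson and Tropp [11, Theorem 10.5], with target rank and oversampling both equal to $k$.

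**Theorem 2.4** (see [11]). *Let $G\in\mathbb R^{n\times n}$ be fixed and $2\le k\le n/2$. Let $\Omega\in\mathbb R^{n\times2k}$ be Gaussian, and let $P$ be the orthogonal projector onto the range of $G\Omega$. Then $\mathbb E\|(I-P)G\|_F\le\sqrt3\,\|G\|_{(k)}$.*

The last two results are used only in section 4.

**Lemma 2.5.** *Let $C\in\mathbb R^{j\times n}$ be fixed with $1\le j\le\min\{\ell,n\}$, let $X\in\mathbb R^{n\times28\ell}$ be Gaussian, and let $\tau>1$. Each of the two inequalities*

$$\tau^{-1}(25\ell)^j\operatorname{vol}(C)^2\le\operatorname{vol}(CX)^2\le\tau(30\ell)^j\operatorname{vol}(C)^2$$

*fails with probability at most $\tau^{-\ell}$.*

*Proof.* We may assume that $C$ has rank $j$. Then $\xi=\operatorname{vol}(CX)^2/\operatorname{vol}(C)^2$ is the squared volume of a $j\times28\ell$ Gaussian matrix. By Gram–Schmidt, it is a product of $j$ independent variables $\chi^2_\nu$ with $27\ell<\nu\le28\ell$. These satisfy

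$$\mathbb E(\chi_\nu^2)^{\ell}=\prod_{i=0}^{\ell-1}(\nu+2i)\le(30\ell)^\ell,\qquad \mathbb E(\chi_\nu^2)^{-\ell}=\prod_{i=1}^{\ell}(\nu-2i)^{-1}\le(25\ell)^{-\ell}.$$

Apply Markov's inequality to $\xi^\ell$ and $\xi^{-\ell}$. ∎

The next theorem is a variant of a bound of Moret [14].

**Theorem 2.6.** *For a nonsingular system matrix $B$, the GMRes residuals satisfy*

$$\|r_s\|\le\|r_0\|\prod_{i=1}^s\sigma_i(B^{-1}-I).$$

*Proof.* We may assume $r_s\ne0$, so the Krylov subspace of order $s+1$ has dimension $s+1$. Let $U$ contain the first $s$ Arnoldi vectors. In the Arnoldi basis, $[\,r_0\mid BU\,]$ and $[\,r_0\mid(B-I)U\,]$ are upper triangular with the same diagonal, so they have the same volume. Since $\|r_s\|$ is the distance from $r_0$ to the range of $BU$,

$$\|r_s\|=\frac{\operatorname{vol}[\,r_0\mid BU\,]}{\operatorname{vol}(BU)}\le\|r_0\|\,\frac{\operatorname{vol}\big((I-B^{-1})BU\big)}{\operatorname{vol}(BU)} .$$

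A matrix multiplies $s$-dimensional volumes by at most the product of its $s$ largest singular values. ∎

## 3. An inverse least squares method for a family of preconditioners

### 3.1. Construction of the algorithm

For a block of vectors $Z$, the inverse secant equations are $M(AZ)=Z$. Once $AZ$ is known, the defect $Z-MAZ$ can be evaluated for every $M\in\mathcal M$ without further products. By (1.2), this defect is also the new error if the columns of $Z$ are regarded as errors.

Minimizing the defect once, on a random block, is not enough. For instance, twice the projector onto $n/100$ coordinates has a smaller Frobenius norm than $\frac12I$, but it expands a large subspace. We therefore replace $Z$ by the defect and select again, $T$ times in all.

None of the selected matrices has to be a good preconditioner. We will show, however, that the product of their iteration matrices is close to a matrix of low rank. Finding that low-rank matrix could require $A^T$, but finding its range does not. A least squares correction of the kind used in QN-ILS and GMRes then removes the error in that range.

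**Algorithm 3.1.** *The parameters are integers $T\ge1$ and $\ell\ge2$, and $k=mT+\ell$.*

1. Startup. If $2k>n$, read $A$ with $n$ products, solve (1.1), and stop. Otherwise draw independent Gaussian matrices $Z_0\in\mathbb R^{n\times k}$ and $W_0\in\mathbb R^{n\times2k}$.
2. For $t=1,\dots,T$:
   - a. Compute $AZ_{t-1}$ and $AW_{t-1}$.
   - b. Choose $M_t\in\mathcal M$ to minimize $\|Z_{t-1}-MAZ_{t-1}\|_{(tm)}$, breaking ties in a fixed order.
   - c. Set $Z_t=Z_{t-1}-M_tAZ_{t-1}$ and $W_t=W_{t-1}-M_tAW_{t-1}$.
3. Set $W=W_T$ and compute $V=AW$. Set $p=0$ and $r=-b$.
4. Repeat the following cycle:
   - a. For $t=1,\dots,T$, set $p\leftarrow p-M_tr$ and $r\leftarrow Ap-b$.
   - b. Choose $c$ to minimize $\|r-Vc\|$. Set $p\leftarrow p-Wc$ and $r\leftarrow r-Vc$.

The setup, steps 1–3, uses at most $3kT+2k$ products, none of which depends on $b$. A cycle uses $T$ products. For $m=0$, step 2.b is an ordinary least squares fit of the inverse secant equations over $\mathcal M$.

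### 3.2. Convergence of the algorithm

**Theorem 3.1.** *Let $\mathcal M$ consist of at most $N$ matrices, one of which is a $(\rho,m)$-preconditioner for $A$. Let $\operatorname{cond}(A)\le\kappa$ and $0<\eta\le1/2$, and set*

$$L=\log\frac{4n\kappa}{\delta},\qquad T=\Big\lceil\frac{6L}{\eta\lambda}\Big\rceil,\qquad \ell=\max\Big\{2,\Big\lceil\sqrt{\frac{2\log N}{\eta\lambda}}\,\Big\rceil\Big\}.$$

*With probability at least $1-\delta$, the following holds for all $b$ and $\varepsilon$. Every cycle of Algorithm 3.1 multiplies the residual norm by at most $\rho^{(1-\eta)T}$, and accuracy $\varepsilon$ is reached within*

$$\frac{\log(1/\varepsilon)}{(1-\eta)\lambda}+6T(\ell+mT) \tag{3.1}$$

*products.*

*Proof.* The case $2k>n$ is clear, so let $2k\le n$. Put

$$G=(I-M_TA)\cdots(I-M_1A),$$

so that $Z_T=GZ_0$ and $W=GW_0$.

*The block $Z_T$ is nearly of rank $mT$.* The matrix $M_*$ is a candidate in step 2.b. Hence Lemma 2.2 gives

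$$\|Z_t\|_{(tm)}\le\rho\,\|Z_{t-1}\|_{((t-1)m)},\qquad t=1,\dots,T. \tag{3.2}$$

Since $\mathbb E\|Z_0\|_F\le n$, Markov's inequality shows that, except with probability $\delta/3$,

$$\sigma_{mT+1}(GZ_0)\le\|Z_T\|_{(mT)}\le\frac{3n}{\delta}\rho^T. \tag{3.3}$$

*The matrix $G$ is nearly of rank $k$.* Although $G$ depends on $Z_0$, it belongs to a list of at most $N^T$ products that does not. Apply Lemma 2.3 to every member $G'$ of this list with $\sigma_k(G')>0$, taking

$$q=mT,\qquad u=\frac\delta3\,n^{-3/2}\rho^{\eta T/2}.$$

By the choice of $\ell$, the total probability of the exceptional events is at most

$$N^T\Big(\frac\delta3\rho^{\eta T/2}\Big)^{\ell^2}\le\frac\delta3\exp\Big(T\log N-\frac{\eta\lambda T\ell^2}{2}\Big)\le\frac\delta3 .$$

Outside these events, $\sigma_k(G')\le\sigma_{mT+1}(G'Z_0)/u$ for the whole list, and in particular for $G$. With (3.3) this gives

$$\sigma_k(G)\le9\,n^{5/2}\delta^{-2}\rho^{(1-\eta/2)T}. \tag{3.4}$$

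*The range of $W$ captures $G$.* Let $P$ be the orthogonal projector onto the range of $W$. The selection does not use $W_0$, so Theorem 2.4 applies conditionally on $Z_0$. Except with a further probability $\delta/3$,

$$\|(I-P)G\|\le\frac3\delta\sqrt{3n}\;\sigma_k(G).$$

Using (3.4), $27\sqrt3<64$ and the choice of $T$, we obtain

$$\kappa\|(I-P)G\|\le e^{3L}\rho^{(1-\eta/2)T}\le\rho^{(1-\eta)T}. \tag{3.5}$$

*One cycle.* Suppose that a cycle starts with error $e$ and residual $r=Ae$. After step 4.a the error is $Ge$. After step 4.b the residual norm is

$$\min_c\|A(Ge-Wc)\|\le\|A\|\,\|(I-P)G\|\,\|e\|\le\kappa\|(I-P)G\|\,\|r\|.$$

By (3.5), this proves the first claim.

*The count.* The relative error is at most $\kappa$ times the relative residual. Thus $\lceil\log(\kappa/\varepsilon)/((1-\eta)\lambda T)\rceil$ cycles suffice. As $\log\kappa/((1-\eta)\lambda)\le T$, they use at most $\log(1/\varepsilon)/((1-\eta)\lambda)+2T$ products. Adding the setup and using $3kT+2k+2T\le6kT$ gives (3.1). ∎

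*Remark.* The proof uses only three properties of step 2.b: the $M_t$ lie in a fixed set of at most $N$ matrices, they do not depend on $W_0$, and they satisfy (3.2). The last property is needed only to obtain (3.3).

### 3.3. Other norms and continuous families

**Corollary 3.2.** *Let $|\cdot|$ be a known vector norm with $\|x\|\le|x|\le\gamma\|x\|$. Suppose that some $M_*\in\mathcal M$ satisfies $|(I-M_*A)x|\le\rho|x|$ for all $x$. Take $m=0$, and in step 2.b minimize $\sum_j|z_j-MAz_j|^2$, where the $z_j$ are the columns of $Z_{t-1}$. Then the conclusions of Theorem 3.1 hold with $L=\log(4n\gamma\kappa/\delta)$.*

*Proof.* Each step multiplies $\sum_j|z_j|^2$ by at most $\rho^2$. Hence $\|Z_T\|_F\le\gamma\rho^T\|Z_0\|_F$, and (3.3) holds with an extra factor $\gamma$. The new value of $L$ absorbs this factor in (3.5). ∎

A family with continuous parameters can be discretized. Suppose that

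$$\|(M(\theta)-M(\theta'))A\|\le\Lambda\|\theta-\theta'\|_\infty\qquad\text{on }[0,1]^d,$$

with $\Lambda>0$ known, and that some $M(\theta)$ is a $(\rho,m)$-preconditioner. For $\rho<\rho'<1$, a uniform grid of $\lceil\Lambda/(\rho'-\rho)\rceil^d$ points then contains a $(\rho',m)$-preconditioner. So $\log N$ is proportional to $d$, and (3.1) grows like $\sqrt d$.

Searching such a grid costs no products, but it can be expensive in other respects. For linear families the search can be avoided.

**Corollary 3.3.** *Let $\mathcal M$ be a linear space of dimension $d$ that contains a $(\rho,0)$-preconditioner for $A$. Let $\|A\|\le1$, $\|A^{-1}\|\le\kappa$ and $0<\eta\le1/2$. With probability at least $1-\delta$, accuracy $\varepsilon$ can be reached within*

$$\frac{\log(1/\varepsilon)}{(1-\eta)\lambda}+O\big(\sqrt d\,L^{3/2}\big)$$

*products, where the implied constant depends only on $\rho$ and $\eta$. Each selection requires one linear least squares problem in $d$ unknowns.*

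*Proof.* Put $\rho'=\rho^{1-\eta/2}$, $\Delta=(\rho'-\rho)/2$ and $\beta=2\sqrt n\,\kappa$. Then $\|M_*\|_F\le\sqrt n\,\|M_*A\|\,\|A^{-1}\|\le\beta$.

In step 2.b let $Z=Z_{t-1}$. If $Z=0$, take $M_t=0$. Otherwise let $M\in\mathcal M$ minimize

$$\|Z-MAZ\|_F^2+(\Delta/\beta)^2\|Z\|_F^2\|M\|_F^2 .$$

Comparison with $M_*$ bounds the minimum by $(\rho+\Delta)^2\|Z\|_F^2$. Therefore $\|Z-MAZ\|_F\le(\rho+\Delta)\|Z\|_F$ and $\|M\|_F\le\beta/\Delta$.

Express $M$ in a fixed Frobenius-orthonormal basis of $\mathcal M$. Obtain $M_t$ by rounding the coordinates toward zero to multiples of $\Delta/\sqrt d$. Then $\|M_t-M\|\le\Delta$, so (3.2) holds with $\rho'$ in place of $\rho$. Moreover, $M_t$ lies in a fixed set of at most $N=(1+2\beta\sqrt d/\Delta^2)^d$ matrices. Since $d\le n^2$, we have $\log N=O(dL)$.

By the remark above, Theorem 3.1 applies with $\rho'$ and $\eta/2$. Finally, $(1-\eta/2)\log(1/\rho')\ge(1-\eta)\lambda$. ∎

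## 4. GMRes with a selected preconditioner

In this section $m=0$ and $\rho\le1/6$. We show that one selection, followed by ordinary GMRes, removes all dependence on $n$ and $\kappa$. Since $M_*$ is nonsingular, we discard the singular members of $\mathcal M$.

### 4.1. Construction of the algorithm

As in minimum distance density estimation [4], we test a candidate only where it differs from another candidate. Set

$$a=\frac{2\rho}{1-\rho},\qquad \ell=\big\lceil4\sqrt{\log(2N/\delta)}\,\big\rceil,\qquad \tau=1.09^{\ell}.$$

For $M,M'\in\mathcal M$ define

$$D(M,M')=I-M(M')^{-1},\qquad w(M,M')=\prod_{i=1}^{\ell}\max\Big\{1,\frac{\sigma_i(D(M,M'))}{a}\Big\}.$$

Let $j(M,M')$ be the number of indices $i\le\ell$ with $\sigma_i(D(M,M'))>a$. Let the columns of $Y(M,M')$ be the corresponding left singular vectors. None of these quantities involves $A$.

**Algorithm 4.1.**

1. Draw a Gaussian matrix $X\in\mathbb R^{n\times28\ell}$ and compute $AX$.
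2. Accept $M\in\mathcal M$ if, for every $M'$ with $j=j(M,M')\ge1$,
$$\operatorname{vol}\big(Y(M,M')^T(X-MAX)\big)^2\le\tau(30\ell)^j\rho^{2j}.$$
If no matrix is accepted, stop.
3. Choose an accepted $\hat M$ that minimizes $\max\{w(M,\hat M): M\text{ accepted}\}$.
4. Apply GMRes to $\hat MAp=\hat Mb$, starting from $p_0=0$.

Step 2 controls the large singular values of $\hat MA$. Random probes can miss a few very small singular values, and step 3 controls those.

### 4.2. Convergence of the algorithm

**Theorem 4.1.** *Let $\rho\le1/6$, and let $\mathcal M$ consist of at most $N$ matrices, one of which is a $(\rho,0)$-preconditioner for $A$. With probability at least $1-\delta$, the iterates of Algorithm 4.1 satisfy*

$$\|p_s-p^*\|\le3\,(3/2)^\ell(5\rho)^s\|p^*\| \tag{4.1}$$

*for all $b$ and all $s\ge\ell$. Accuracy $\varepsilon$ is then reached within*

$$32\big\lceil4\sqrt{\log(2N/\delta)}\,\big\rceil+\frac{\log(3/\varepsilon)}{\log(1/(5\rho))}$$

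*products.*

*Proof.* Let $E=I-M_*A$ and $\Gamma=(6/5)^\ell$. We apply Lemma 2.5 at most $2N$ times:

- its upper bound to $Y(M_*,M')^TE$, for every $M'$;
- its lower bound to $Y(M,M_*)^T(I-MA)$, for every $M$.

Since $2N\tau^{-\ell}=2N\cdot1.09^{-\ell^2}\le\delta$, all these bounds hold with probability at least $1-\delta$. We assume that they do. As $\|E\|\le\rho$, the upper bounds show that $M_*$ is accepted.

We claim that

$$w(M,M_*)\le\Gamma\quad\text{for every accepted }M. \tag{4.2}$$

Let $D$, $j$ and $Y$ belong to the pair $(M,M_*)$. There is nothing to prove if $j=0$. Otherwise put $C=Y^T(I-MA)$. Acceptance and the lower bound give

$$\operatorname{vol}(C)\le\tau(6/5)^{j/2}\rho^j\le\Gamma\rho^j,$$

because $1.09\sqrt{6/5}<6/5$. On the other hand, $I-MA=D(I-E)+E$. For $i\le j$ we have $\sigma_i(Y^TD)=\sigma_i(D)>a$, and hence

$$\sigma_i(C)\ge(1-\rho)\sigma_i(D)-\rho=\rho\Big(\frac{2\sigma_i(D)}{a}-1\Big)\ge\rho\,\frac{\sigma_i(D)}{a}.$$

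Thus $\operatorname{vol}(C)\ge\rho^jw(M,M_*)$, which proves (4.2).

By (4.2), the objective in step 3 is at most $\Gamma$ at $M_*$, and therefore also at $\hat M$. Both matrices are accepted, so

$$w(\hat M,M_*)\le\Gamma\qquad\text{and}\qquad w(M_*,\hat M)\le\Gamma. \tag{4.3}$$

Let $B=\hat MA$ and $D'=D(M_*,\hat M)$. Then

$$B=\big(I-D(\hat M,M_*)\big)(I-E),\qquad B^{-1}=(I-E)^{-1}(I-D').$$

Since $a\le2/5$, (4.3) gives

$$\operatorname{cond}(B)\le\frac{1+\rho}{1-\rho}(1+a\Gamma)^2\le(7/5)^3\,\Gamma^2\le3\,(3/2)^\ell. \tag{4.4}$$

Furthermore, $B^{-1}-I=(I-E)^{-1}(E-D')$. With $\mu_i=\max\{1,\sigma_i(D')/a\}$, we find

$$\sigma_i(B^{-1}-I)\le\frac{\sigma_i(D')+\rho}{1-\rho}\le\frac{a+\rho}{1-\rho}\,\mu_i\le4.08\,\rho\,\mu_i .$$

The $\mu_i$ are nonincreasing, and by (4.3) the geometric mean of the first $\ell$ of them is at most $6/5$. The same is then true of the first $s$, for every $s\ge\ell$. Theorem 2.6 yields

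$$\|Be_s\|\le(5\rho)^s\|Be_0\|,$$

and (4.1) follows from (4.4).

Finally, $(5\rho)^3\le(5/6)^3<2/3$. So $s=3\ell+\lceil\log(3/\varepsilon)/\log(1/(5\rho))\rceil$ steps suffice. Adding the $28\ell$ products of step 1 gives the stated count. ∎

## 5. Some hard examples

In this section a method knows $\mathcal M$, $\rho$, $m$ and $b$. It may choose its queries adaptively and use unlimited arithmetic. By linearity we may assume that its queries $x_1,x_2,\dots$ are orthonormal. A randomized method must succeed with probability at least $2/3$ on every admissible problem.

### 5.1. Randomized methods

We use the following result [3, Theorem 1.2]. There is an absolute constant $n_0$ such that, for $n\ge n_0$, a randomized transpose-free method needs at least $n/2$ products to achieve $\|Ap-b\|\le\frac12\|b\|$ on orthogonal $n\times n$ matrices. We combine it with a net argument like the one in [1].

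**Theorem 5.1.** *Let $n\ge n_0$. Accuracy $1/2$ can require $n/2$ products, even when $\operatorname{cond}(A)=1$, in each of the following cases:*

1. *$m=0$ and $\mathcal M$ has at most $(3/\rho)^{n^2}$ members;*
2. *$m=0$ and $\mathcal M$ is a linear space of dimension $n^2$;*
3. *$m=n$ and $\mathcal M=\{I\}$.*

*Proof.* Let $A$ be orthogonal, so that relative error and relative residual coincide. In the first case take a maximal $\rho$-separated subset of the orthogonal group in the spectral norm. By comparison of volumes it has at most $(1+2/\rho)^{n^2}$ members. It contains an $M$ with $\|I-MA\|=\|A^T-M\|\le\rho$. In the second case take all $n\times n$ matrices. In the third case, $I-A$ has rank at most $m$. Thus every orthogonal $A$ is admissible in each case, and the cited result applies. ∎

Adding an identity block to $A$ gives the same orders in any larger dimension. Hence, for fixed $\rho$, the dependence on $\sqrt{\log N}$, $\sqrt d$ and $m$ in section 3 is optimal up to the factors $L$.

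**Theorem 5.2.** *Let $\mathcal M=\{I\}$ and $m=0$. If a randomized method reaches accuracy $\varepsilon$ with $s$ products in every dimension, then*

$$s\ge\frac{\log((1-\rho)/\varepsilon)}{\lambda}-1 .$$

*Proof.* Let $A=I-\rho Q$, where $Q$ is a Haar-distributed orthogonal matrix, and let $\|b\|=1$. We let $n\to\infty$ and write $o(1)$ for convergence to zero in probability. Let $P_t$ be the orthogonal projector onto

$$\mathcal S_t=\operatorname{span}\{b,\ x_i,\ Qx_i: i\le t\}.$$

Given the method's random choices and the first $t$ answers, $Q$ is uniformly distributed over the orthogonal matrices that agree with those answers; see [3, Theorem 3.1]. This has two consequences.

(i) The vector $Qx_{t+1}$ is uniform on the unit sphere of a subspace of dimension $n-t$. So its projection onto any subspace of bounded dimension that is known after $t$ products is $o(1)$.

(ii) The conditional law of $Q$ is invariant under conjugation by orthogonal maps that fix $\mathcal S_t$ pointwise. Hence $(I-P_t)Q^jb$ is spherically symmetric in $\mathcal S_t^\perp$. For every unit vector $v$ that is known after $t$ products, it follows that
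$$|\langle v,Q^jb\rangle|\le\|P_tQ^jb\|+o(1).$$

Applying (i) to the Arnoldi process shows that $Q^jb$ differs by $o(1)$ from the $(j+1)$th Arnoldi vector. Thus $\langle b,Q^jb\rangle=o(1)$ for every fixed $j\ge1$. This is the case $t=0$ of the claim

$$\|P_tQ^jb\|=o(1)\qquad\text{for every fixed } j>t. \tag{5.1}$$

Suppose that (5.1) holds for $t$, and let $\mathcal S'=\mathcal S_t+\operatorname{span}\{x_{t+1}\}$. By (ii), the projection of $Q^jb$ onto $\mathcal S'$ is $o(1)$ for $j>t$. By (i), so is that of $Qx_{t+1}$. For $j>t+1$ we also have

$$\langle Qx_{t+1},Q^jb\rangle=\langle x_{t+1},Q^{j-1}b\rangle=o(1).$$

Together these prove (5.1) for $t+1$.

The solution $p^*=\sum_{j\ge0}\rho^jQ^jb$ has norm at most $1/(1-\rho)$. We may assume the same of the output $p$, since projecting onto that ball does not increase the error. By (ii) and (5.1), $\langle p,Q^{s+1}b\rangle=o(1)$, whereas $\langle p^*,Q^{s+1}b\rangle=\rho^{s+1}+o(1)$. The relative error is therefore at least $(1-\rho)\rho^{s+1}-o(1)$. This forces $\varepsilon\ge(1-\rho)\rho^{s+1}$. ∎

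**Corollary 5.3.** *Fix $\rho\le1/6$ and $m=0$. For sufficiently large $N$ and all $\varepsilon\le1/2$, the optimal number of products for a randomized method, in the worst case over all dimensions and all families of at most $N$ matrices, is*

$$\Theta\big(\sqrt{\log N}+\log(1/\varepsilon)\big).$$

*Proof.* Combine Theorem 4.1, for $\delta=1/3$, with Theorems 5.1 and 5.2. ∎

### 5.2. Deterministic methods

The next example applies to every deterministic method, including all deterministic secant updates and flexible Krylov methods. We denote the coordinate vectors by $f_0,\dots,f_{n-1}$ and the coordinates of $x$ by $x(i)$.

**Theorem 5.4.** *Let $s\ge1$, $\theta=\min\{\rho,1/10\}$ and $n=s+1+\lceil4(s+1)^2/\theta^2\rceil$. There is a family $\mathcal M$ of $N\le n^{s+1}$ permutation matrices with the following property. For every deterministic method that uses $s$ products, there is an $A$ with $\operatorname{cond}(A)\le11/9$ such that $\mathcal M$ contains a $(\rho,0)$-preconditioner for $A$ and the method misses accuracy $1/2$ for $b=f_0$.*

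*In particular, for fixed $\rho$, deterministic methods need $\Omega(\log N/\log\log N)$ products in the worst case.*

*Proof.* For distinct indices $i_0=0,i_1,\dots,i_{s+1}$, let $\Pi$ be the permutation

$$f_{i_0}\mapsto f_{i_1}\mapsto\dots\mapsto f_{i_{s+1}}\mapsto f_{i_0}$$

that fixes the other coordinate vectors. Let $\mathcal M$ consist of all the matrices $\Pi^T$, and put

$$\omega=\frac{s+1}{n-s-1}\le\frac{\theta^2}{4(s+1)}.$$

We choose the indices while the method runs. On receiving $x_t$, we take an unused index $i_t$ with

$$\sum_{h=1}^{t}x_h(i_t)^2\le\omega. \tag{5.2}$$

Such an index exists by averaging over the unused indices. We then answer

$$y_t=x_t+\sum_{j=0}^{t-1}x_t(i_j)\,(f_{i_{j+1}}-f_{i_j}).$$

When the method returns $p$, we set $x_{s+1}=p/\|p\|$, or $x_{s+1}=0$ if $p=0$, and choose $i_{s+1}$ by (5.2) as well.

This determines $\Pi$, and

$$\Pi x_t-y_t=(\Pi-I)\sum_{j=t}^{s+1}x_t(i_j)f_{i_j}.$$

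By (5.2), $\sum_{t=1}^s\|\Pi x_t-y_t\|^2\le4(s+1)\omega\le\theta^2$. Hence

$$A=\Pi+\sum_{t=1}^s(y_t-\Pi x_t)x_t^T$$

reproduces all the answers and satisfies $\|I-\Pi^TA\|\le\theta$. In particular, $\operatorname{cond}(A)\le11/9$.

Let $i=i_{s+1}$. Then $p^*=(\Pi^TA)^{-1}f_i$, so $\|p^*-f_i\|\le1/9$. Accuracy $1/2$ would imply $\|p-p^*\|\le5/9$, and therefore $\|p\|\le5/3$ and $p(i)\ge1/3$. But (5.2) gives $|p(i)|\le\sqrt\omega\,\|p\|\le1/12$, a contradiction.

The last statement follows from $\log N=O(s\log s)$. ∎

### 5.3. Methods that first find a preconditioner

Neither of our algorithms promises to find a matrix for which (1.2) is a good contraction. The next example shows that this can be quadratically more expensive. It adapts the matrix with an unknown row that is used in [1].

**Theorem 5.5.** *Let $\rho\le1/2$ and $n=\nu+1$ with $\nu\ge1$. There is a family of at most $(9/\rho)^\nu$ matrices with the following property. Suppose that a randomized method returns a matrix $M$ with $\|I-MA\|\le1/2$ whenever the family contains a $(\rho,0)$-preconditioner for $A$. Then the method needs more than $\nu/10$ products, even if $M$ may lie outside the family.*

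*Proof.* Let $A=I+4f_0v^T$, with $v$ uniform on the unit sphere of $f_0^\perp$. The family consists of the matrices $M_z=I-4f_0z^T$, where $z$ runs through a $(\rho/4)$-net of that sphere with at most $(9/\rho)^\nu$ points. Since $I-M_zA=4f_0(z-v)^T$, it contains a $(\rho,0)$-preconditioner.

A product reveals only $\langle v,x\rangle$, so we may take the queries orthonormal in $f_0^\perp$. After $s\le\nu/10$ queries, let $g$ be the component of $v$ orthogonal to them. By rotational invariance $\mathbb E(1-\|g\|^2)=s/\nu$, and so $\Pr\{\|g\|\le1/4\}<1/9$.

The answers determine $\|g\|$, and the conditional law of $g$ is symmetric under $g\mapsto-g$. Let $A_+$ and $A_-$ be the two corresponding matrices. If $M$ succeeds for both, then

$$8\|Mf_0\|\,\|g\|=\|M(A_+-A_-)\|\le1 .$$

Also $\|Mf_0\|\ge1/2$, because $A_\pm f_0=f_0$. Hence $\|g\|\le1/4$. The success probability is therefore less than $\frac12+\frac1{18}<\frac23$. ∎

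## 6. Conclusions

If one of $N$ known matrices gives a contracting quasi-Newton iteration, then not knowing which one costs about $\sqrt{\log N}$ products, even without the transpose. Repeated inverse least squares fitting, followed by a minimal residual correction, achieves this up to logarithmic factors for every fixed $\rho<1$. It nearly retains the rate $\rho$ and tolerates a limited number of unstable modes. For $m=0$ and $\rho\le1/6$, a single selection followed by GMRes has the optimal order. Deterministic methods cannot match these bounds, and neither can methods that must first find a good preconditioner.

We do not know whether the factor $L$ can be removed for every $\rho<1$ when $m=0$. We have not treated rounding errors, nonlinear $K$, or the hypothesis $\|I-AM\|\le\rho$ of right preconditioning.
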